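# SUBDIFFERENTIALS OF CONTINUOUS FUNCTIONS ON INCOMPLETE NORMED SPACES

Claude

*Autonomous unpublished manuscript*

We determine which set valued maps on a separable incomplete normed space are generalised (Clarke–Rockafellar) subdifferentials of continuous real functions. They are exactly the pointwise weak\* closed convex hulls of maps with $F_\sigma$ graph, and the function can be taken uniformly close to any given Lipschitz function. We also show that a normed space, separable or not, is complete if and only if every continuous function on it with a quasimonotone subdifferential is quasiconvex.

## 1. INTRODUCTION

Luc [7] gave two first order tests for the quasiconvexity of a lower semicontinuous function. One asks that a directional (Dini) derivative be quasimonotone, and it is valid on every topological vector space. The other asks the same of the generalised subdifferential or subderivative. It is proved on Banach spaces only, because it rests on a version of Zagrodny's mean value theorem [14] and hence on Ekeland's variational principle. The corresponding test for convexity [5, 8] carries the same restriction. One may therefore ask what the subdifferential still says about a function when the space is not complete.

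Several consequences of incompleteness are known. Ekeland's principle fails on every incomplete metric space [11, 13]. However, on a normed space the function which shows this, the distance to a missing point, is convex and Lipschitz, and its subdifferential behaves well. Following Borwein and Tingley [3], Fonf [6] found in every separable incomplete normed space a closed bounded convex set without support points. The indicator function of the union of two distant translates of such a set is not quasiconvex, although its only subgradient is zero. More recently Wachsmuth [12] exhibited, on one incomplete space, a finite lower semicontinuous convex function with no subgradients. These convex examples depend on discontinuity, since a continuous convex function on any normed space is subdifferentiable everywhere. We know of no earlier answer to the question for continuous functions. (The construction of Lipschitz functions with prescribed subdifferentials on Banach spaces is studied in [2].)

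Here we answer the question for continuous functions on a separable incomplete normed space $X$. A set valued map is the subdifferential of such a function if and only if it satisfies a mild closedness condition, and no integrability condition is involved. The empty map, every bounded linear operator from $X$ to its dual and every maximal monotone map all qualify. The function can be chosen uniformly close to any Lipschitz function, the difference having any prescribed modulus of continuity weaker than the Lipschitz one. Consequently no property of the subdifferential characterises quasiconvexity, convexity or constancy among continuous functions on $X$. Without separability we can still realise the empty map, and this shows that Luc's theorem for continuous functions is equivalent to completeness. The construction is close in spirit to Alberti's theorem [1] that a vector field in $\mathbb R^n$ is a gradient outside a set of small measure. In our case the exceptional set is placed in the completion of $X$, and none of it lies in $X$.

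Section 2 introduces the closedness condition and proves its necessity. In Section 3 we build closed unions of finite dimensional affine subspaces which are nearly dense in the completion and yet miss $X$. They are used in Section 4 to prescribe subderivatives and subdifferentials. Section 5 contains the applications to quasiconvexity and completeness, together with two limits on what such examples can do.

## 2. ADMISSIBLE MAPS AND BIFUNCTIONS

Let $X$ be a real normed space. Its dual $X'$ always carries the weak\* topology. We write $B(v,\varepsilon)$ for the closed ball and $d(y,A)$ for the distance from a point to a set. For a continuous function $f:X\to\mathbb R$ put

$$Q_\varepsilon(x;v)=\limsup_{y\to x,\ t\downarrow0}\ \inf_{u\in B(v,\varepsilon)}\frac{f(y+tu)-f(y)}{t},$$

where $y=x$ is allowed. This quantity does not decrease as $\varepsilon\downarrow0$. The generalised subderivative and subdifferential of $f$ (see [4, 10]) are

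$$f^\uparrow(x;v)=\sup_{\varepsilon>0}Q_\varepsilon(x;v),\qquad \partial f(x)=\{x^*\in X':\langle x^*,v\rangle\leqslant f^\uparrow(x;v)\text{ for all }v\in X\}.$$

As in [7], a function from $X\times X$ to $\mathbb R\cup\{\pm\infty\}$ is called a bifunction.

DEFINITION 2.1: A set valued map $F$ from $X$ to $X'$ is *admissible* if there is an $F_\sigma$ set $G\subseteq X\times X'$ such that, for every $x$, the set $F(x)$ is the closed convex hull of $\{x^*:(x,x^*)\in G\}$. Empty values are allowed. A bifunction $p$ is *admissible* if there is an $F_\sigma$ set $\Gamma\subseteq X\times X'\times[0,\infty)$ such that, for all $x,v\in X$ and $c\in\mathbb R$,

$$p(x,v)\leqslant c\iff \langle x^*,v\rangle\leqslant\beta c\ \text{ whenever }(x,x^*,\beta)\in\Gamma.\tag{1}$$

Every $F_\sigma$ set $\Gamma$ determines one bifunction through (1). If $F$ is admissible, the set $\Gamma=G\times\{1\}$ determines the support function

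$$p(x,v)=\sup\{\langle x^*,v\rangle:x^*\in F(x)\},\qquad\sup\emptyset=-\infty.\tag{2}$$

**PROPOSITION 2.2.** *If $f$ is a continuous function on a normed space $X$, then $f^\uparrow$ and $\partial f$ are admissible.*

PROOF: We use Clarke's description of tangent cones by distance functions [4, Section 2.4], and check that it does not need completeness. Give $X\times\mathbb R$ the norm $\|v\|+|c|$, let $D$ be the distance to the epigraph of $f$, and set

$$q(x;v,c)=\limsup_{\xi\to(x,f(x)),\ t\downarrow0}\frac{D(\xi+t(v,c))-D(\xi)}{t}.$$

Since $D$ is Lipschitz, $q$ is continuous and sublinear in $(v,c)$. It is nonnegative and $q(x;0,1)=0$. It is upper semicontinuous in $x$ because $f$ is continuous. We claim that

$$q(x;v,c)=0\iff f^\uparrow(x;v)\leqslant c.\tag{3}$$

Suppose $q(x;v,c)=0$ and let $\varepsilon>0$. For $y$ near $x$ and small $t$ one has $D(y+tv,f(y)+tc)<\varepsilon t$. Hence

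$$f(y+tu)\leqslant f(y)+t(c+\varepsilon)\quad\text{for some }u\in B(v,\varepsilon).\tag{4}$$

Thus $Q_\varepsilon(x;v)\leqslant c+\varepsilon$, and letting $\varepsilon\downarrow0$ gives $f^\uparrow(x;v)\leqslant c$. Conversely, if $f^\uparrow(x;v)\leqslant c$, then (4) holds for $y$ near $x$ and small $t$. Given $\xi$ near $(x,f(x))$, choose a point $(y,\alpha)$ of the epigraph within distance $D(\xi)+t^2$ of $\xi$. With $u$ as in (4), the point $(y+tu,\alpha+t(c+\varepsilon))$ is also in the epigraph. So $D(\xi+t(v,c))\leqslant D(\xi)+t^2+2\varepsilon t$, and (3) follows.

Let $\Gamma$ consist of the triples $(x,x^*,\beta)$ such that $\langle x^*,v\rangle-\beta c\leqslant q(x;v,c)$ for all $(v,c)$. This set is closed, and $\beta\geqslant0$ on it. Its section $\Gamma(x)$ is convex and contains zero. By the Hahn–Banach theorem, $q(x;v,c)$ is the maximum of $\langle x^*,v\rangle-\beta c$ over $\Gamma(x)$. So (3) gives (1) for $p=f^\uparrow$.

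Finally, consider the convex cone $K=\bigcup_{n\geqslant1} n\Gamma(x)$. By (1) and the bipolar theorem, $x^*\in\partial f(x)$ if and only if $(x^*,1)$ lies in the closure of $K$. A net in $K$ converging to $(x^*,1)$ can eventually be rescaled to have last coordinate $1$. Hence $\partial f(x)$ is the closure of the convex set $\{x^*:(x^*,1)\in K\}$. This is the section at $x$ of the $F_\sigma$ set $\bigcup_n\{(y,y^*):(y,y^*/n,1/n)\in\Gamma\}$. □

## 3. FLATS IN THE COMPLETION

The effect we shall exploit is easily seen on the space of finitely supported sequences with the supremum norm. There the function $f(x)=\sum_k2^{-k}\sin(4^kx_k)$ has $f^\uparrow\equiv-\infty$. Indeed, if $k$ lies beyond the supports of $x$ and $v$, subtracting $\varepsilon$ from the $k$th coordinate of $v$ lowers the difference quotients near $x$ by about $2^k\varepsilon$. A general incomplete space, such as the kernel of a discontinuous linear functional, comes with no such coordinates. We replace them by distances to affine subspaces lying outside the space.

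In this section and the next, $X$ is an incomplete normed space, $Y$ is its completion and $z\in Y\setminus X$ is fixed. Let $\kappa$ be the least cardinality of a dense subset of $X$, and let $V_1\subseteq V_2\subseteq\cdots$ be finite dimensional subspaces of $X$. By a *flat* we mean a finite dimensional affine subspace of $Y$ contained in $z+X$.

DEFINITION 3.1: A nonempty indexed family $\mathcal A$ of at most $\kappa$ flats, with union $Z$, is a *layer of order $k$* if $A+V_k=A$ for every $A\in\mathcal A$ and $Z+V_m$ is closed in $Y$ for every $m\geqslant k$.

In particular $Z$ is closed and disjoint from $X$. Hence $d(x,Z)>0$ for every $x\in X$.

**LEMMA 3.2.** *Let $\eta>0$.*

(i) *There is a layer of order $1$ such that each $y\in Y$ is within distance $\eta$ of one of its members.*

(ii) *Let $\mathcal P$ be a layer of order $k-1$. There is a layer $\mathcal A$ of order $k$, each member $A$ of which is assigned a parent $A^-\in\mathcal P$ with $A^-\subseteq A$, having the following property. If $P\in\mathcal P$, $y\in Y$ and $d(y,P)\leqslant1$, then $d(y,A)\leqslant\eta$ for some $A$ with parent $P$.*

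PROOF: Observe first that if $W$ is a subspace of $X$ which is not dense, and $u\in X$, then there is $w\in X$ with

$$\|w-u\|\leqslant\eta/2,\qquad d(w,W)\geqslant\eta/4.\tag{5}$$

In fact, Riesz's lemma gives a unit vector $e\in X$ with $d(e,W)\geqslant1/2$, and one of the vectors $u\pm\eta e/2$ will do.

We begin with (ii). Take a dense subset of the unit ball of $X$ of cardinality $\kappa$. List the pairs formed by a member of $\mathcal P$ and a point of this subset as $(P_i,u_i)$, where $i$ runs over the ordinals less than $\kappa$. Suppose that $w_j$ has been chosen for $j<i$. Let $W_i\subseteq X$ be the linear span of the sets $P_j-z$ with $j\leqslant i$, the vectors $w_j$ with $j<i$, and the spaces $V_m$ with $m\leqslant i$. If $i$ is finite, $W_i$ is finite dimensional. If $i$ is infinite, $W_i$ has a dense subset of cardinality less than $\kappa$. In neither case is it dense in $X$. Choose $w_i$ by (5) for $u_i$ and $W_i$, and set

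$$A_i=P_i+V_k+\mathbb Rw_i,\qquad A_i^-=P_i.$$

Suppose $d(y,P)\leqslant1$ and let $b\in P$ be nearest to $y$. Some $i$ has $P_i=P$ and $\|y-b-u_i\|\leqslant\eta/2$. The point $b+w_i\in A_i$ is then within $\eta$ of $y$.

It remains to check closedness. Let $m\geqslant k$, and let $y_r\in A_{i_r}+V_m$ converge to $y\in Y$. Passing to a subsequence, we may assume that the ordinals $i_r$ are constant or strictly increasing. In the first case $y$ belongs to the same closed flat as the points $y_r$. In the second case write

$$y_r=b_r+s_rw_{i_r},\qquad b_r\in P_{i_r}+V_m.$$

For large $r$ we have $i_r\geqslant m$, so both $b_r-z$ and $y_{r-1}-z$ belong to $W_{i_r}$. By (5),

$$|s_r|\,\eta/4\leqslant\|y_r-y_{r-1}\|\to0.\tag{6}$$

The vectors $w_i$ are bounded, and therefore $b_r\to y$. Since $\mathcal P$ is a layer, $y\in P+V_m$ for some $P\in\mathcal P$. Hence $y\in A_i+V_m$ for some $i$.

For (i), let $(u_i)_{i<\kappa}$ be dense in $X$. Choose $w_i$ as before, with every $P_i$ replaced by $\{z\}$, and put $A_i=z+w_i+V_1$. Each point of $Y$ is within $\eta$ of some $z+w_i$. In the closedness argument we now have $s_r=1$, so (6) excludes the second case. □

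## 4. PRESCRIBED SUBDERIVATIVES AND SUBDIFFERENTIALS

Fix a Lipschitz function $h$ on $X$, a number $\delta\in(0,1]$, and a nondecreasing function $\omega:(0,\infty)\to(0,\infty)$ with $\omega(t)/t\to\infty$ as $t\downarrow0$. We shall construct a continuous function $f$ such that

$$|f-h|\leqslant\delta,\qquad|(f-h)(x)-(f-h)(y)|\leqslant\omega(\|x-y\|)\quad\text{for }x\neq y.\tag{7}$$

Let $\Gamma\subseteq X\times X'\times[0,\infty)$ be an $F_\sigma$ set. Write it as a union of closed sets $\Gamma_n$, $n\geqslant1$, such that $\|x^*\|\leqslant n$ and $\beta\leqslant n$ on $\Gamma_n$. Suppose that some positive integers, possibly none, are *marked*. Each marked $k$ comes with an integer $n_k\leqslant k$ and a point $(x_k,x_k^*,\beta_k)\in\Gamma_{n_k}$. These data and the spaces $V_k$ will be specified in the proofs of the theorems. We extend $h$ and all continuous linear functionals to $Y$ by continuity.

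Let $L_0\geqslant1$ be a Lipschitz constant for $h$, and put $M_k=6k^4L_{k-1}$ and $L_k=2M_k$. For marked $k$ put

$$b_k=\beta_k+\frac1k,\qquad a_k^*=\frac{x_k^*}{b_k},\qquad\lambda_k=\frac{3n_k^2}{b_kM_k}.$$

Since $L_{k-1}\geqslant k^2$, we have

$$\|a_k^*\|\leqslant L_{k-1},\qquad0<\lambda_k\leqslant\lambda_kL_{k-1}\leqslant\frac1{2k}.\tag{8}$$

Step $k$ of the construction creates a steep descent towards a layer of order $k$. If $k$ is marked, it then inserts a thin terrace near $x_k$, on which the slope along $V_k$ is nearly $a_k^*$.

Start with $f_0=h$. At step $k$, the numbers $t_i>0$ having been defined for marked $i<k$, choose $\delta_k>0$ such that

$$\delta_k\leqslant2^{-k}\delta,\qquad\delta_k\leqslant2^{-k}t_i\ \text{ for marked }i<k,\qquad2\min\{\delta_k,L_kt\}\leqslant2^{-k}\omega(t)\ \text{ for }t>0.\tag{9}$$

The last condition can be met because $\omega$ is positive and nondecreasing and $\omega(t)/t\to\infty$. Let $\mathcal A_k$ be the layer of order $k$ given by Lemma 3.2 with $\eta=\delta_k/(2M_k)$, and with $\mathcal P=\mathcal A_{k-1}$ if $k>1$. Denote its union by $Z_k$. For $A\in\mathcal A_k$ and $y\in Y$ set

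$$\psi_A(y)=\varphi_{A^-}(y)+M_k\,d(y,A),\qquad g_k=\inf_{A\in\mathcal A_k}\psi_A.$$

Here $\varphi_{A^-}$ comes from the previous step, and means $h$ when $k=1$.

If $k$ is not marked, let $\Phi_k(y,s)=s$. If it is marked, put

$$\rho_k=\min\{1/k,\ d(x_k,Z_k)/2\},\qquad\tau_k=2^{-k}\rho_k\delta_k,\qquad t_k=\frac{\tau_k}{kL_k},$$

$$\chi_k(y)=\max\{0,\ 1-\|y-x_k\|/\rho_k\},\qquad\ell_k(y)=g_k(x_k)+\langle a_k^*,y-x_k\rangle.$$

With $T_k(s)=\max\{-\tau_k,\min\{\tau_k,s\}\}$, define

$$\Phi_k(y,s)=s-(1-\lambda_k)\,\chi_k(y)\,T_k(s-\ell_k(y)).$$

In both cases we finish the step by setting

$$\varphi_A(y)=\Phi_k(y,\psi_A(y)),\qquad f_k(y)=\inf_{A\in\mathcal A_k}\varphi_A(y)=\Phi_k(y,g_k(y)).$$

The infima are finite since $g_k\geqslant f_{k-1}$. The last equality holds because $\Phi_k(y,\cdot)$ is continuous and increasing.

**LEMMA 4.1.** (i) *Let $k$ be marked, $y,y'\in Y$ and $s,s'\in\mathbb R$. There are $\mu\in[0,1]$ and $E$ with $|E|\leqslant\|y'-y\|/k$ such that*

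$$\Phi_k(y',s')-\Phi_k(y,s)=(1-\mu)(s'-s)+\mu\big(\lambda_k(s'-s)+\langle a_k^*,y'-y\rangle\big)+E.\tag{10}$$

*One can take $\mu=1$ if $y=x_k$, $s=g_k(x_k)$ and $|s'-\ell_k(y')|\leqslant\tau_k$.*

(ii) *For every $k$ and $A\in\mathcal A_k$, the functions $\psi_A,\varphi_A,g_k,f_k$ are $L_k$-Lipschitz.*

(iii) *The functions $f_k$ converge uniformly on $Y$ to a continuous function $f$ satisfying (7). Moreover $|f-f_k|\leqslant2^{-k}t_k$ for marked $k$.*

PROOF: For some $\theta\in[0,1]$,

$$T_k(s'-\ell_k(y'))-T_k(s-\ell_k(y))=\theta\big(s'-s-\langle a_k^*,y'-y\rangle\big),$$

and we may take $\theta=1$ when both arguments of $T_k$ lie in $[-\tau_k,\tau_k]$. Then (10) holds with $\mu=\theta\chi_k(y)$ and

$$E=-\mu\lambda_k\langle a_k^*,y'-y\rangle-(1-\lambda_k)\big(\chi_k(y')-\chi_k(y)\big)T_k(s'-\ell_k(y')).$$

The bound on $E$ follows from (8) and $\tau_k/\rho_k\leqslant2^{-k}\leqslant1/(2k)$. This proves (i).

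By induction, $\psi_A$ has Lipschitz constant $L_{k-1}+M_k$. By (8) and (10), $\varphi_A$ has Lipschitz constant $M_k+2L_{k-1}+1\leqslant L_k$. These bounds pass to the infima, which gives (ii).

For (iii) we show by induction that

$$f_{k-1}\leqslant g_k\leqslant f_{k-1}+\delta_k/2.$$

Since $|\Phi_k(y,s)-s|\leqslant\delta_k/2$, this implies $|f_k-f_{k-1}|\leqslant\delta_k$. The case $k=1$ follows from Lemma 3.2(i). Let $k>1$, $y\in Y$ and $\gamma\in(0,1]$, and choose $P\in\mathcal A_{k-1}$ with $\varphi_P(y)\leqslant f_{k-1}(y)+\gamma$. Then

$$f_{k-2}(y)+M_{k-1}d(y,P)-1\leqslant\varphi_P(y)\leqslant f_{k-2}(y)+2,$$

so $d(y,P)\leqslant1$. By Lemma 3.2(ii), some $A$ with parent $P$ has $\psi_A(y)\leqslant\varphi_P(y)+\delta_k/2$. Letting $\gamma\downarrow0$ completes the induction.

Thus $f_k-f_{k-1}$ is bounded by $\delta_k$ and is $2L_k$-Lipschitz. Summing over $k$ and using (9), we obtain (iii). □

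From now on $f^\uparrow$ and $Q_\varepsilon$ refer to the restriction of $f$ to $X$. For $v\in X$, continuity shows that the infimum defining $Q_\varepsilon$ is the same whether the ball $B(v,\varepsilon)$ is taken in $X$ or in $Y$. Let $V$ be the closure in $X$ of $\bigcup_kV_k$.

**LEMMA 4.2.** *Let $x\in X$, $v\in V$ and $c\in\mathbb R$. If $\langle x^*,v\rangle\leqslant\beta c$ whenever $(x,x^*,\beta)\in\Gamma$, then $f^\uparrow(x;v)\leqslant c$.*

PROOF: Fix $\varepsilon\in(0,1]$ and put $N=\|v\|+2$. There is $r>0$ such that, for all $n$,

$$\langle y^*,v\rangle-\beta c\leqslant n^2\varepsilon/2\quad\text{if }(y,y^*,\beta)\in\Gamma_n\text{ and }\|y-x\|\leqslant2r.$$

For large $n$ this holds for any $r$, since the left side is at most $n(\|v\|+|c|)$. If it failed for every $r$ at one of the finitely many remaining $n$, then weak\* compactness and the closedness of $\Gamma_n$ would give $(x,x^*,\beta)\in\Gamma_n$ with $\langle x^*,v\rangle>\beta c$, contrary to the hypothesis.

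Choose $j$ so large that $V_j$ contains a vector $v'$ with $\|v'-v\|\leqslant\varepsilon$, that $1/j\leqslant r$, $|c|/j\leqslant\varepsilon/2$ and $3N/j\leqslant\varepsilon$, and that

$$L_{k-1}N-M_k\varepsilon\leqslant c\quad\text{for all }k\geqslant j.\tag{11}$$

The choice of $r$ then gives

$$\langle x_k^*,v\rangle-n_k^2\varepsilon\leqslant b_kc\quad\text{for marked }k\geqslant j\text{ with }\|x_k-x\|\leqslant2r.\tag{12}$$

Put $\rho=\min\{r,d(x,Z_j)/2\}$, which is positive because $x\in X$. Fix $y\in B(x,\rho)$ and $t\in(0,\rho]$. We shall prove that

$$\inf_{u\in B(v,2\varepsilon)}f(y+tu)\leqslant f(y)+t(c+\varepsilon).\tag{13}$$

Call an index $l\geqslant j$ *active* if it is marked, $\|y-x_l\|<\rho_l$ and $t<\rho_l$. Only finitely many indices are active, since $\rho_l\leqslant1/l$. If $l\geqslant j$ is not active and $\|y'-y\|\leqslant Nt$, then for all $s,s'$,

$$\Phi_l(y',s')-\Phi_l(y,s)\leqslant s'-s+2^{-l}Nt.\tag{14}$$

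This is clear when $l$ is not marked. When it is marked, the left side exceeds $s'-s$ by at most $\tau_l(\chi_l(y)+\chi_l(y'))$. Either $\chi_l(y)=0$ or $t\geqslant\rho_l$, and in both cases $\chi_l(y)+\chi_l(y')\leqslant Nt/\rho_l$.

Let $k$ be the largest active index, or $k=j$ if there is none. In either case $d(y,Z_k)\geqslant t$. Take any $m\geqslant k$ and $A_m\in\mathcal A_m$, and denote the successive parents of $A_m$ by $A_{m-1}\supseteq\cdots\supseteq A_1$. Let $w\in A_k$ be nearest to $y$, and set

$$u=v'+\varepsilon\frac{w-y}{\|w-y\|},\qquad y'=y+tu.$$

Then $\|u-v\|\leqslant2\varepsilon$, $\|u\|\leqslant N$ and $\varepsilon t\leqslant\|w-y\|$. For $k\leqslant l\leqslant m$ the flat $A_l$ contains $w$ and is invariant under translation by $tv'$. Hence

$$d(y',A_l)=\Big(1-\frac{\varepsilon t}{\|w-y\|}\Big)d(y,A_l).\tag{15}$$

Write $\Delta\varphi=\varphi(y')-\varphi(y)$ for any function $\varphi$. By (15) the distance to $A_k$ decreases by $\varepsilon t$, so (11) yields

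$$\Delta\psi_{A_k}\leqslant t(L_{k-1}N-M_k\varepsilon)\leqslant tc.$$

If $k$ is active, then $\|x_k-x\|\leqslant\rho_k+\rho\leqslant2r$, and (8) and (12) give

$$\lambda_k\Delta\psi_{A_k}+\langle a_k^*,tu\rangle\leqslant t\Big(\frac N{2k}+\frac{\langle x_k^*,v\rangle+2n_k\varepsilon-3n_k^2\varepsilon}{b_k}\Big)\leqslant t\Big(c+\frac N{2k}\Big).$$

Using (10) if $k$ is active and (14) if it is not, we obtain $\Delta\varphi_{A_k}\leqslant t(c+2N/j)$.

For $k<l\leqslant m$ the index $l$ is not active, and by (15) the distance to $A_l$ does not increase. Therefore (14) gives $\Delta\varphi_{A_l}\leqslant\Delta\varphi_{A_{l-1}}+2^{-l}Nt$. Altogether,

$$f_m(y+tu)\leqslant\varphi_{A_m}(y')\leqslant\varphi_{A_m}(y)+t(c+3N/j)\leqslant\varphi_{A_m}(y)+t(c+\varepsilon).$$

Replace the left side by its infimum over the ball $B(v,2\varepsilon)$ of $Y$. Then take the infimum over $A_m$ and let $m\to\infty$. This proves (13). Thus $Q_{2\varepsilon}(x;v)\leqslant c+\varepsilon$, and the lemma follows on letting $\varepsilon\downarrow0$. □

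**LEMMA 4.3.** *Suppose that $(x_k,x_k^*,\beta_k)\to(x,x^*,\beta)\in\Gamma_n$ along a sequence of marked indices $k\to\infty$ with $n_k=n$. If $v\in V$, $c\in\mathbb R$ and $\langle x^*,v\rangle>\beta c$, then $f^\uparrow(x;v)>c$.*

PROOF: Choose $\varepsilon>0$ such that $\gamma=\langle x^*,v\rangle-\beta c-13n^2\varepsilon$ is positive, and choose $v'\in\bigcup_mV_m$ with $\|v'-v\|\leqslant\varepsilon$. Let $k$ be an index of the given sequence, so large that $v'\in V_k$ and $k\geqslant2(\|v\|+\varepsilon)$. For $u\in B(v,\varepsilon)$ put

$$y'=x_k+t_ku,\qquad s=g_k(x_k),\qquad s'=g_k(y').$$

Then $|s'-\ell_k(y')|\leqslant2L_kt_k\|u\|\leqslant\tau_k$, so (10) holds with $y=x_k$ and $\mu=1$.

The distances to the flats of $\mathcal A_k$ are constant along $V_k$. Hence $g_k$ is $L_{k-1}$-Lipschitz along $V_k$. Since $\|u-v'\|\leqslant2\varepsilon$, we get

$$\lambda_k|s'-s|\leqslant\lambda_kt_k\big(L_{k-1}\|v'\|+4M_k\varepsilon\big)\leqslant t_k\Big(\frac{\|v'\|}{2k}+\frac{12n^2\varepsilon}{b_k}\Big).$$

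Also $\langle a_k^*,u\rangle\geqslant(\langle x_k^*,v\rangle-n\varepsilon)/b_k$ and $|f-f_k|\leqslant2^{-k}t_k$. Consequently, uniformly in $u\in B(v,\varepsilon)$,

$$\frac{f(x_k+t_ku)-f(x_k)}{t_k}\geqslant c+\frac{\langle x_k^*,v\rangle-b_kc-13n^2\varepsilon}{b_k}-o(1).$$

The numerator on the right tends to $\gamma$, and $0<b_k\leqslant n+1$. As $x_k\to x$ and $t_k\to0$, we conclude that $Q_\varepsilon(x;v)\geqslant c+\gamma/(n+1)$. □

We can now prove the converse of Proposition 2.2. Recall that $h$ is any Lipschitz function, $\delta\in(0,1]$, and $\omega$ is any positive nondecreasing function with $\omega(t)/t\to\infty$ as $t\downarrow0$.

**THEOREM 4.4.** *Let $X$ be a separable incomplete normed space.*

(i) *A bifunction on $X$ equals $f^\uparrow$ for some continuous $f:X\to\mathbb R$ if and only if it is admissible.*

(ii) *A set valued map from $X$ to $X'$ equals $\partial f$ for some continuous $f:X\to\mathbb R$ if and only if it is admissible.*

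*In both cases $f$ can be chosen to satisfy (7).*

PROOF: Necessity is Proposition 2.2. Let $p$ be an admissible bifunction, given by $\Gamma$. Choose the spaces $V_k$ with dense union, so that $V=X$. Since $X$ is separable, the balls of $X'$ are compact and metrisable, and so each $\Gamma_n$ is separable and metrisable. Take a countable dense subset of each $\Gamma_n$. List the pairs consisting of an integer $n$ and a point of the $n$th subset, each pair infinitely often. Attach the successive pairs to increasing integers $k$ with $k\geqslant n$, and mark these integers.

Every point of $\Gamma$ is then a limit of the kind required in Lemma 4.3. Lemmas 4.2 and 4.3 show that $f^\uparrow$ satisfies (1). Hence $f^\uparrow=p$, and (7) holds by Lemma 4.1.

If $F$ is an admissible map, apply this to its support function (2). The sets $F(x)$ are closed and convex, so the separation theorem gives $\partial f(x)=F(x)$ for every $x$. □

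**THEOREM 4.5.** *On every incomplete normed space $X$, separable or not, there is a continuous function $f$ satisfying (7) such that $\partial f(x)=\emptyset$ for all $x\in X$.*

PROOF: Carry out the construction with $\Gamma=\emptyset$, no marked integers and $V_k=\{0\}$. Lemma 4.2 applies with $v=0$ and every $c$. Thus $f^\uparrow(x;0)=-\infty$ for all $x$, and $\partial f(x)$ is empty. □

## 5. QUASICONVEXITY AND COMPLETENESS

A function is quasiconvex if its sublevel sets are convex. Following [7], a map $F$ is quasimonotone if

$$\min\{\langle x^*,y-x\rangle,\langle y^*,x-y\rangle\}\leqslant0$$

whenever $x^*\in F(x)$ and $y^*\in F(y)$. It is monotone if the same holds with the sum in place of the minimum. A bifunction $p$ is quasimonotone if $\min\{p(x,y-x),p(y,x-y)\}\leqslant0$ for all $x,y$.

We apply the theorems of Section 4 with

$$h(x)=\max\{0,1-\|x\|\},\qquad\delta=1/4,\qquad\omega(t)=t\log(e+1/t).\tag{16}$$

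A function $f$ satisfying (7) is then bounded and Hölder continuous with every exponent less than one. It is not quasiconvex, because $f(0)\geqslant3/4$ while $f\leqslant1/4$ on the unit sphere.

**COROLLARY 5.1.** *Let $g$ be a continuous function on a separable incomplete normed space. There is a bounded function $f$, Hölder continuous with every exponent less than one and not quasiconvex, such that $f^\uparrow=g^\uparrow$ and $\partial f=\partial g$.*

PROOF: The bifunction $g^\uparrow$ is admissible by Proposition 2.2. Apply Theorem 4.4(i) with (16). □

Taking $g$ constant, convex or quasiconvex, we see that on such a space no condition on $\partial f$ or $f^\uparrow$ characterises any of these classes among continuous functions. It does not help to require that the subdifferential be nonempty everywhere, or maximal monotone.

**COROLLARY 5.2.** *Let $X$ be a separable incomplete normed space. Each of the following is the subdifferential of a bounded continuous function which is not quasiconvex:*

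(i) *any norm to weak\* continuous map from $X$ to $X'$, in particular any bounded linear operator, symmetric or not;*

(ii) *any maximal monotone map from $X$ to $X'$.*

PROOF: By Theorem 4.4 and (16) it suffices to check admissibility. A continuous map has a closed graph. If $F$ is maximal monotone, then $x^*\in F(x)$ exactly when $\langle x^*-y^*,x-y\rangle\geqslant0$ for all $(y,y^*)$ in the graph of $F$. Hence its values are closed and convex. The part of its graph on which $\|x^*\|\leqslant n$ is closed, since the pairing is jointly continuous under this restriction. □

For comparison we state what is known for a continuous function $f$ on a Banach space. The quasiconvexity of $f$, the quasimonotonicity of $\partial f$ and that of $f^\uparrow$ are equivalent [7, Theorem 3.2 and Proposition 4.3]. If $\partial f$ is monotone, then $f$ is convex [5, 8]. If $f$ is not constant, it has a nonzero subgradient at some point [7, Lemma 3.1].

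**THEOREM 5.3.** *For a normed space $X$ the following statements are equivalent, where $f$ ranges over the continuous real functions on $X$:*

(i) *$X$ is complete;*

(ii) *if $\partial f$ is quasimonotone, then $f$ is quasiconvex;*

(iii) *if $\partial f$ is monotone, then $f$ is convex;*

(iv) *every $f$ has a subgradient at some point.*

*When $X$ is separable, they are also equivalent to each of the following:*

(v) *if $\partial f(x)=\{0\}$ for all $x$, then $f$ is constant;*

(vi) *if $f^\uparrow$ is quasimonotone, then $f$ is quasiconvex;*

(vii) *if $\partial f$ is quasimonotone, then so is $f^\uparrow$.*

PROOF: The results just quoted show that (i) implies the other statements. Suppose that $X$ is incomplete. The function given by Theorem 4.5 and (16) violates (ii), (iii) and (iv).

If $X$ is also separable, Corollary 5.1 with $g=0$ gives a function violating (v) and (vi). Finally, apply Theorem 4.4(i) to the bifunction determined by $\Gamma=X\times X'\times\{0\}$. The resulting function has $f^\uparrow(x;0)=-\infty$ and $f^\uparrow(x;v)=+\infty$ for all $x$ and all $v\neq0$. Its subdifferential is empty, hence quasimonotone, while $f^\uparrow$ is not quasimonotone. □

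Our last result describes two classes of functions which have subgradients without any assumption of completeness.

**PROPOSITION 5.4.** *Let $f$ be a continuous function on a normed space $X$.*

(i) *If $f$ is locally Lipschitz, then $\partial f(x)\neq\emptyset$ for all $x$, and $f$ is quasiconvex whenever $\partial f$ is quasimonotone.*

(ii) *If $f$ is quasiconvex, then $\partial f(x)\neq\emptyset$ for all $x$ in a dense set.*

PROOF: Part (i) is a standard argument. Here $f^\uparrow(x;\cdot)$ is Clarke's derivative, which is continuous and sublinear and majorises the upper Dini derivative $f'_+(x,\cdot)$. By the Hahn–Banach theorem, $f^\uparrow(x;v)$ is the maximum of $\langle x^*,v\rangle$ over the nonempty set $\partial f(x)$. So if $\partial f$ is quasimonotone, then so is $f'_+$. By [7, Theorem 5.2], which holds on any topological vector space, $f$ is quasiconvex.

For (ii) we use the familiar local cone monotonicity of quasiconvex functions (see [9]). Let $x_0\in X$. If $x_0$ minimises $f$, then $0\in\partial f(x_0)$. Otherwise, continuity gives $w\in X$ and $r>0$ such that $f(y-u)<f(y)$ for $y\in B(x_0,r)$ and $u\in B(w,r)$. By quasiconvexity,

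$$f(y-su)\leqslant f(y)\quad\text{for such }y,u\text{ and }s\in[0,1].$$

In particular $s\mapsto f(x_0+sw)$ is nondecreasing near zero, and so it has a finite derivative at points $s_0$ arbitrarily near zero. Put $x=x_0+s_0w$. For small $v\neq0$ take $y=x+v$, $s=\|v\|/r$ and $u=w+v/s$. Then

$$f(x+v)\geqslant f(x-sw)\geqslant f(x)-C\|v\|$$

for some constant $C$. Hence $f^\uparrow(x;0)\geqslant0$. Let $\Gamma$ represent $f^\uparrow$ as in Proposition 2.2. Applying (1) with $v=0$ and $c=-1$, we find $(x,x^*,\beta)\in\Gamma$ with $\beta>0$. By (1) again, $x^*/\beta\in\partial f(x)$. □

Part (i) shows that the hypothesis on $\omega$ in Theorems 4.4 and 4.5 cannot be weakened. Indeed, if $\liminf_{t\downarrow0}\omega(t)/t<\infty$, subdividing segments shows that every function satisfying (7) is Lipschitz, and so its subdifferential is nowhere empty. We do not know whether Theorem 4.4, or the equivalence of (v)–(vii) with completeness, holds without separability.
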